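# The Asymptotic Gain from Fixed-Window Trajectory Reuse in Natural Policy Gradient: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much reusing the last $K$ batches can reduce the limiting error of natural policy gradient. The setting is the central limit theorem of Lin, Wang and Zhou: step sizes diminish, $K$ is fixed, and the Fisher matrix is estimated from an independent batch of $B$ samples with ridge $\epsilon$. Suppose that scores have norm at most $L$ and that $\epsilon\le L^2$, and put $R=L^2/(B\epsilon)$. Up to absolute constants, the largest factor by which reuse can reduce the limiting return gap is
$$\min\big\{K,\ 1+R\min\{B,\log(2+R)\}\big\}.$$
The upper bound holds for any number of parameters, and a three-action bandit attains it. The proof rests on a new inequality for the regularized inverse of a sum of independent positive semidefinite matrices with trace at most $R$. It improves the dimension-free factor $(1+R)^2$ known from ridge regression to the optimal order $1+R\log(2+R)$. We show that the improvement fails if only operator norms are bounded.

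## 1 Introduction

Policy optimization is often limited by the cost of collecting data, which makes old trajectories worth keeping. Lin, Wang and Zhou [1] reuse them in natural policy gradient through importance sampling. They prove that the resulting method, RNPG, is asymptotically normal with noise covariance $\frac1B\Sigma_1+\frac1{KB}\Sigma_2$. Reuse shrinks only the second term, so its value depends on how large $\Sigma_2$ can be relative to $\Sigma_1$. Related work gives finite-time upper bounds for reuse in ordinary policy gradient [2, 3], which do not address this comparison. We therefore ask: over all problems and all dimensions, how much can the reuse in RNPG gain?

The question concerns the fluctuations of an inverted sample covariance matrix when the batch is too small for that matrix to concentrate. Matrix Chernoff bounds [5] introduce a logarithm of the dimension. The best dimension-free estimate we know is the leave-one-out bound of Mourtada and Rosasco [4] for ridge regression, whose factor is $(1+R)^2$. We show that the correct order is nearly linear in $R$, with no dependence on dimension.

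**Contributions.** For a fixed window and bounded scores, we (i) determine the largest reduction of the limiting return gap up to absolute constants; (ii) prove the underlying matrix inequality, which also sharpens the bias bound of [4]; and (iii) show that parameter error obeys a similar limit when the gradient noise is comparable to the Fisher matrix, but can otherwise gain a factor arbitrarily close to $K$.

## 2 Methodology

Consider a discounted MDP with reward $\mathcal R$, discount factor $\gamma$, and policies $\pi_\theta$ for $\theta\in\Theta\subset\mathbb R^d$. Write $\eta(\theta)$ for the return, $d^{\pi_\theta}$ for the occupancy measure, and $A^{\pi_\theta}$ for the advantage. For $\xi=(s,a)$, set
$$G(\xi,\theta)=\frac{A^{\pi_\theta}(s,a)}{1-\gamma}\nabla\log\pi_\theta(a\mid s),\qquad S(\xi,\theta)=\nabla\log\pi_\theta(a\mid s)\,\nabla\log\pi_\theta(a\mid s)^\top .$$
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

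### 2.1 RNPG and Its Limiting Covariance

We use the form of RNPG analyzed in the full version of [1]. Iteration $n$ draws two independent batches $\{\xi_n^i\}$ and $\{\zeta_n^i\}$, each of $B$ i.i.d. samples from $d^{\pi_{\theta_n}}$. It computes
$$P_n=\Big(\epsilon I+\frac1B\sum_{i=1}^BS(\zeta_n^i,\theta_n)\Big)^{-1},\qquad \widehat{\nabla\eta}_n=\frac1{KB}\sum_{m=n-K+1}^n\sum_{i=1}^B\frac{d^{\pi_{\theta_n}}(\xi_m^i)}{d^{\pi_{\theta_m}}(\xi_m^i)}G(\xi_m^i,\theta_n),$$
and sets $\theta_{n+1}=\mathrm{Proj}_\Theta(\theta_n+\alpha_nP_n\widehat{\nabla\eta}_n)$. Here $\alpha_n\propto n^{-\beta}$ with $1/2<\beta<1$. The case $K=1$ involves no reuse.

Let $\bar\theta$ be an interior stationary point with $H=-\nabla^2\eta(\bar\theta)\succ0$. Let $P$ be the random preconditioner at $\bar\theta$, and put $\bar P=\mathbb EP$ and $\Sigma=\mathrm{Cov}\,G(\xi,\bar\theta)$. Under the regularity conditions of [1], if $\theta_n\to\bar\theta$, their Theorem 2 gives $(\theta_n-\bar\theta)/\sqrt{\alpha_n}\Rightarrow\mathcal N(0,V_K)$. In our notation,
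$$\bar PHV_K+V_KH\bar P=\frac{\Sigma_1}B+\frac{\Sigma_2}{KB},\qquad \Sigma_1=\bar P\Sigma\bar P,\quad \Sigma_2=\mathbb E\big[(P-\bar P)\Sigma(P-\bar P)\big].\tag{1}$$
The factor $1/K$ arises because the noise of each batch is multiplied by an average of $K$ independent preconditioners. All our results about RNPG are statements about the solution of (1).

### 2.2 The Gain from Reuse

The scaled return gap $(\eta(\bar\theta)-\eta(\theta_n))/\alpha_n$ has a limiting distribution with mean $J_K=\frac12\operatorname{tr}(HV_K)$. Multiplying (1) by $\bar P^{-1}$ and taking traces gives
$$J_K=\frac{\operatorname{tr}(\bar P\Sigma)}{4B}\Big(1+\frac\kappa K\Big),\qquad \kappa=\frac{\operatorname{tr}\big(\Sigma\,\mathbb E[(P-\bar P)\bar P^{-1}(P-\bar P)]\big)}{\operatorname{tr}(\Sigma\bar P)}.\tag{2}$$
We measure the gain from reuse by $J_1/J_K$.

An *instance* consists of an MDP, a smooth policy class of any dimension, and a point $\bar\theta$ as above. We require that $\Sigma$ be finite and nonzero and that $\|\nabla\log\pi_{\bar\theta}(a\mid s)\|\le L$ almost surely. For given $B$, $\epsilon$ and $L$, let $\kappa^\star$ be the supremum of $\kappa$ over instances, and let
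$$R=\frac{L^2}{B\epsilon}.$$
Thus $R$ compares the largest contribution of one Fisher sample with the ridge.

## 3 Theoretical Results

We state three results. The lower bounds are proved in Section 4 and the upper bounds in the appendices.

**Theorem 1 (Largest Gain in Return).** *For every $B\ge1$ and $0<\epsilon\le L^2$,*
$$c\,R\min\{B,\log(2+R)\}\ \le\ \kappa^\star\ \le\ C\,R\min\{B,\log(2+R)\}.$$
*The lower bound is attained with one state, three actions and one parameter. For every $K\ge1$,*
$$\sup_{\text{instances}}\frac{J_1}{J_K}=\frac{1+\kappa^\star}{1+\kappa^\star/K},$$
*which lies between $\frac12\min\{K,1+\kappa^\star\}$ and $\min\{K,1+\kappa^\star\}$.*

**Discussion.** If $B\epsilon\gg L^2$, no fixed window improves the limiting return gap by more than a factor $1+O(R)$, however large the policy network is. If $B\epsilon\ll L^2$, the gain can grow linearly in $K$ until $K$ reaches $\kappa^\star$. On every instance, a window $K\ge\kappa^\star$ is within a factor two of every longer fixed window.

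**Theorem 2 (Dimension-Free Resolvent Inequality).** *Let $X_1,\dots,X_n$ be independent random positive semidefinite matrices of any finite dimension. Put $\Lambda=\sum_i\mathbb EX_i$, $Q=(I+\sum_iX_i)^{-1}$ and $\bar Q=\mathbb EQ$.*

*(a) If $\operatorname{tr}X_i\le R$ almost surely for every $i$, then*
$$\mathbb E\big[(Q-\bar Q)(I+\Lambda)(Q-\bar Q)\big]\preceq CR\log(2+R)\,(\bar Q-\bar Q^2),\tag{3}$$
$$\mathbb E[Q\Lambda Q]\preceq\big(1+CR\log(2+R)\big)(\bar Q-\bar Q^2).\tag{4}$$

*(b) For every $R\ge96$, there are independent positive semidefinite $X_i$ of operator norm at most $R$, and a unit vector $u$, such that $u^\top\mathbb E[Q\Lambda Q]u\ge cR^2\,u^\top\bar Qu$.*

**Discussion.** The order $R\log(2+R)$ in (3) is optimal, since a smaller order would contradict the lower bound in Theorem 1. Part (b) shows that the proof must use more than operator norms, which are all that the basic leave-one-out argument uses.

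The theorem also applies to ridge regression. Take $n$ i.i.d. covariates of norm at most $L$ with second moment $F$, penalty $\lambda$, and true parameter $\theta^*$, and set $R=L^2/(n\lambda)$. The bias term of the risk is $\lambda\,\theta^{*\top}\mathbb E[Q\Lambda Q]\theta^*$, where $\Lambda=F/\lambda$. Since $\bar Q-\bar Q^2\preceq I-\bar Q\preceq\Lambda(I+\Lambda)^{-1}$, this term is at most
$$\big(1+CR\log(2+R)\big)\,\lambda\,\theta^{*\top}F(F+\lambda I)^{-1}\theta^*.$$
The corresponding bound in [4] has the factor $(1+R)^2$.

**Theorem 3 (Largest Gain in Parameter Error).** *Let $F=\mathbb ES(\xi,\bar\theta)$.*

*(a) If an instance satisfies $a_-F\preceq\Sigma\preceq a_+F$ with $a_->0$, then for every $K$,*
$$V_1\preceq\Big(1+C\,\frac{a_+}{a_-}R\log(2+R)\Big)V_K.$$

*(b) For every $B$, $\epsilon$, $L$ and $K$, the supremum of $\operatorname{tr}V_1/\operatorname{tr}V_K$ over all instances equals $K$. Two parameters suffice to approach it.*

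**Discussion.** The condition in (a) holds when the absolute advantage is bounded above and away from zero. Without it, a random preconditioner can move noise into a nearly flat direction that has almost no noise of its own. Reuse divides this transferred variance by $K$. The parameter error benefits fully, while the return remains subject to Theorem 1.

## 4 Examples

### 4.1 Example I: A Bandit with the Largest Gain

We prove the lower bound in Theorem 1. Take one state, actions $a\in\{-1,0,1\}$, and reward $-a^2$. For $p\in(0,1)$, let
$$\pi_\theta(a)\propto\pi_0(a)e^{La\theta},\qquad \pi_0(\pm1)=p/2,\quad \pi_0(0)=1-p.$$
The return is maximized at $\bar\theta=0$. There the score is $La$, the curvature is $H=p(1-p)L^2/(1-\gamma)$, and $\Sigma>0$. By (2),
$$\kappa=\frac{\operatorname{Var}Q}{(\mathbb EQ)^2},\qquad Q=\frac1{1+RN},\qquad N\sim\mathrm{Bin}(B,p).$$

*Case $R<64$.* Choose $p=1/(2BR)$, which is at most $1/2$ because $\epsilon\le L^2$. With $N'\sim\mathrm{Bin}(B-1,p)$, Jensen's inequality gives
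$$\frac{|\operatorname{Cov}(Q,N)|}{Bp(1-p)}=\mathbb E\frac R{(1+RN')(1+R+RN')}\ge\frac R{(3/2+R)^2}.$$
Since $\mathbb EQ\le1$,
$$\kappa\ge\frac{\operatorname{Cov}(Q,N)^2}{\operatorname{Var}N}\ge\frac R{4(3/2+R)^4}\ge cR\log(2+R).$$

*Case $R\ge64$.* Let $t=\frac14\min\{B,\log R\}\ge\frac14$. At $p=t/B$,
$$Bp(1-p)^B\ge te^{-2t}\ge\tfrac14R^{-1/2}\ge2/R.$$
The left side vanishes at $p=1$, so we can choose $p\in[t/B,1)$ with $q:=(1-p)^B=2/(RBp)$. Then
$$\mathbb EQ^2\ge q,\qquad \mathbb EQ\le q+\frac2R\,\mathbb E\frac1{N+1}\le q+\frac2{RBp}=2q.$$
Hence $1+\kappa\ge1/(4q)\ge Rt/8\ge2$, and so $\kappa\ge Rt/16$. ∎

The gain comes from rare batches in which every score is zero. Without reuse, each such batch produces one very large step based on a single batch of gradients.

### 4.2 Example II: The Full Factor $K$ in Parameter Error

We prove Theorem 3(b). Take one state and the seven actions $0$, $\pm e_1$ and $(\pm e_1\pm e_2)/\sqrt2$ in $\mathbb R^2$. Give these three groups the rewards $2+4t$, $-1$ and $-t$, where $t>0$. Let $\pi_\theta(a)\propto e^{La^\top\theta}$. At $\bar\theta=0$ the mean reward and the gradient vanish, and
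$$H=\frac{2L^2}{7(1-\gamma)}\operatorname{diag}(1+t,\,t),\qquad \Sigma=\frac{2L^2}{7(1-\gamma)^2}\operatorname{diag}(1+t^2,\,t^2).$$
The law of $P$ does not depend on $t$, and $\bar P$ is diagonal by reflection symmetry. Also $\mathbb EP_{12}^2>0$, because all $B$ sampled actions can equal $(e_1+e_2)/\sqrt2$. Equation (1) gives
$$(V_K)_{jj}=\frac{(\Sigma_1+\Sigma_2/K)_{jj}}{2B\bar P_{jj}H_{jj}}.$$
As $t\to0$, we have $(\Sigma_1)_{22}=O(t^2)$ and $(\Sigma_2)_{22}=\Sigma_{11}\mathbb EP_{12}^2+O(t^2)$. Thus $(V_K)_{22}\sim b/(Kt)$ for some $b>0$ independent of $K$, while $(V_K)_{11}$ stays bounded. Therefore $\operatorname{tr}V_1/\operatorname{tr}V_K\to K$.

Conversely, the solution of (1) with right side $\widehat\Sigma$ is $\int_0^\infty e^{-s\bar PH}\widehat\Sigma e^{-sH\bar P}ds$. This is linear and monotone in $\widehat\Sigma$, so $V_1\preceq KV_K$ on every instance. ∎

### 4.3 Example III: Bounded Operator Norms Are Not Enough

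We prove Theorem 2(b). Let $k=\lfloor R/48\rfloor-1\ge1$ and $n=2k$. Use an orthonormal basis $e_T$ indexed by the sets $T\subset\{1,\dots,n\}$ with $|T|\le k$. Define $c_j>0$ by $\binom njc_j^2=(j+1)^{-1/2}$, so that $1=c_0\ge\dots\ge c_k$.

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Let $X_i$ be $R$ times the orthogonal projection onto the span of the mutually orthogonal vectors
$$c_{|T|+1}\sigma_ie_T-c_{|T|}e_{T\cup\{i\}},\qquad i\notin T,\ |T|<k.$$
Then $\|X_i\|=R$, and $\Lambda$ is diagonal with $\Lambda_{TT}\ge R|T|/2$.

Put $u=e_\emptyset$, $w=Qu$ and $X=\sum_iX_i$. By sign and permutation symmetry,
$$w=\sum_Tg_{|T|}\,c_{|T|}\Big(\prod_{i\in T}\sigma_i\Big)e_T$$
for deterministic numbers $g_j$. There are $(j+1)\binom n{j+1}$ pairs $(T,i)$ with $|T|=j$ and $i\notin T$. Each contributes at least $\frac R2c_{j+1}^2(g_{j+1}-g_j)^2$ to $w^\top Xw$. Hence
$$g_0=u^\top w=\|w\|^2+w^\top Xw,\qquad w^\top Xw\ge\frac R3\sum_{j<k}\sqrt{j+1}\,(g_{j+1}-g_j)^2.$$

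Let $v$ be the vector of the same form with every $g_j$ replaced by $1$. It satisfies $Xv=0$, so $v^\top w=v^\top u=1$. Consequently $1\le\|v\|^2\|w\|^2\le2\sqrt{k+1}\,g_0$. By Cauchy–Schwarz,
$$(g_j-g_0)^2\le\frac{6\sqrt k}R\,g_0\le\frac{12(k+1)}R\,g_0^2\le\frac{g_0^2}4.$$
Thus every $g_j\ge g_0/2$, and
$$w^\top\Lambda w\ge cRk^{3/2}g_0^2\ge cR^2g_0=cR^2\,u^\top\bar Qu.\qquad∎$$

## 5 Conclusion

For bounded scores and $\epsilon\le L^2$, we determined up to absolute constants how much a fixed reuse window can reduce the limiting return gap of RNPG. A one-parameter bandit already attains the largest order of gain, and the matrix inequality behind the upper bound also sharpens the analysis of ridge regression. Our results concern the covariance (1). They do not cover constant step sizes, growing windows, or reuse in the Fisher estimator, and the best numerical constants remain to be found.

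## Appendix A: Proof of Theorem 2(a)

In high dimension, some directions can be badly undersampled with high probability. We show that, for a fixed vector $u$, the vector $Qu$ puts little weight on them. We adapt the resampling argument used for lower bounds on quantum search [6]. We combine it with the idea, from [7], of approximating a bounded low-degree polynomial by a function of few coordinates. The leave-one-out estimates follow the method of [4].

### A.1 The Mean of the Resolvent

**Lemma 1.** *We have $\bar Q^{-1}\preceq I+\Lambda$ and $\bar Q-\bar Q^2\preceq\bar Q\Lambda\bar Q\preceq(1+R)(\bar Q-\bar Q^2)$.*

*Proof.* The first claim is operator convexity of the inverse. Next, fix $M\succeq I$ and put $A=M^{-1/2}X_iM^{-1/2}\preceq RI$. Then
$$\mathbb E(I+A)^{-1}\preceq I-\frac{\mathbb EA}{1+R}\preceq\Big(I+\frac{\mathbb EA}{1+R}\Big)^{-1},$$
so $\mathbb E(M+X_i)^{-1}\preceq(M+\mathbb EX_i/(1+R))^{-1}$. Replacing the $X_i$ one at a time gives $\bar Q\preceq(I+\Lambda/(1+R))^{-1}$. Hence $\Lambda/(1+R)\preceq\bar Q^{-1}-I\preceq\Lambda$. Multiply on both sides by $\bar Q$. ∎

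By Lemma 1, (3) implies (4). To prove (3), fix $u$ and write
$$X=\sum_iX_i,\qquad w=Qu,\qquad \bar w=\bar Qu,\qquad \Psi=u^\top(\bar Q-\bar Q^2)u.$$
Let $\|v\|_M^2=v^*Mv$. The identity $u^\top w=\|w\|^2+\|w\|_X^2$ and Lemma 1 give
$$\Psi=\mathbb E\|w\|_X^2+\mathbb E\|w-\bar w\|^2,\qquad \|\bar w\|_\Lambda^2\le(1+R)\Psi.\tag{5}$$
We must show that $\mathbb E\|w-\bar w\|_{I+\Lambda}^2\le CR\log(2+R)\Psi$.

### A.2 Leave-One-Out Estimates

Take independent copies $X_i^+,X_i^-$ and independent uniform signs $\sigma_i$, and realize $X_i$ as $X_i^{\sigma_i}$. Set
$$W_i=X_i^++X_i^-,\qquad D_i=X_i^+-X_i^-,\qquad W=\sum_iW_i.$$
The unused matrices are independent of the selected ones, and their sum has mean $\Lambda$. So every vector function $f$ of the selected matrices satisfies
$$\mathbb E\|f\|_\Lambda^2\le\mathbb E\|f\|_W^2.\tag{6}$$
A subscript $-i$ or $-ij$ on $Q$ or $w$ means that those summands are omitted from $X$.

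**Lemma 2.** *If a bounded random vector $v$ does not depend on $\sigma_j$, then*
$$\mathbb E\|Qv\|_{W_j}^2\le8(1+R)^2\,\mathbb E\|Qv\|_{X_j}^2.\tag{7}$$
*Moreover,*
$$\sum_i\mathbb E\|w-w_{-i}\|_{I+W}^2\le CR(1+R)^4\Psi.\tag{8}$$

*Proof.* Let $y=Qv$ and $y_0=Q_{-j}v$. Then $y_0-y=Q_{-j}X_jy$ has norm at most $\sqrt R\|y\|_{X_j}$. It follows that
$$\|y_0\|_{X_j}\le(1+R)\|y\|_{X_j},\qquad \|y-y_0\|_{W_j}^2\le2R^2\|y\|_{X_j}^2.$$
Since $y_0$ does not depend on $\sigma_j$, we have $\mathbb E\|y_0\|_{W_j}^2=2\mathbb E\|y_0\|_{X_j}^2$. This proves (7). The same computation gives $\|w-w_{-i}\|_{I+W_i}^2\le R(1+2R)\|w\|_{X_i}^2$.

For $j\ne i$, the resolvent identity and $QX_iQ_{-i}=Q_{-i}X_iQ$ yield
$$w_{-i}-w=QX_iw_{-ij}-Q_{-i}X_iQX_jw_{-ij}.$$
Let $g_{ij}=\|X_i^{1/2}QX_j^{1/2}\|=g_{ji}$. Inequality (7) applies to the first term, whose $X_j$-norm is at most $g_{ij}\|w_{-ij}\|_{X_i}$. The second term has $W_j$-norm at most $\sqrt2Rg_{ij}\|w_{-ij}\|_{X_j}$.

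Because $w_{-ij}=w+Q_{-ij}(X_i+X_j)w$, both of these norms of $w_{-ij}$ are at most $(1+R)(\|w\|_{X_i}+\|w\|_{X_j})$. Therefore
$$\mathbb E\|w-w_{-i}\|_{W_j}^2\le C(1+R)^4\,\mathbb E\big[g_{ij}^2(\|w\|_{X_i}^2+\|w\|_{X_j}^2)\big].$$
Finally, $\sum_jg_{ij}^2\le\operatorname{tr}(X_iQXQ)\le R$. Summing over $i$ and $j$ and using (5) proves (8). ∎

The Efron–Stein inequality, (6) and (8) give $\mathbb E\|w-\bar w\|_{I+\Lambda}^2\le CR(1+R)^4\Psi$. This proves (3) for $R\le1$. From now on assume $R\ge1$.

### A.3 Undersampled Directions

Fix an integer $r\ge1$ and a number $k\ge8r$. Put $M=W+kRI$, and define
$$\tilde W_i=M^{-1/2}W_iM^{-1/2},\quad \tilde D_i=M^{-1/2}D_iM^{-1/2},\quad Y=\sum_i\sigma_i\tilde D_i,\quad z=M^{1/2}(w-\bar w).$$
Then $\sum_i\tilde W_i\preceq I$, $\operatorname{tr}\tilde W_i\le2/k$ and $\|Y\|\le1$. For real or complex vectors, Cauchy–Schwarz gives
$$|x^*\tilde D_iy|\le\|x\|_{\tilde W_i}\|y\|_{\tilde W_i},\qquad \Big\|\sum_i\tilde D_ib_i\Big\|^2\le\sum_i\|b_i\|_{\tilde W_i}^2.\tag{9}$$

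Let $\mathbb E_\sigma$ denote expectation over the signs with all $X_i^\pm$ fixed. For a function $f$ of the signs, let $f^j$ be its value after $\sigma_j$ is flipped. Put $\mathbb E_jf=(f+f^j)/2$ and $\partial_jf=\sigma_j(f-f^j)/2$. Since $f=\mathbb E_jf+\sigma_j\partial_jf$, vector functions $f,g$ satisfy
$$\mathbb E_\sigma[f^\top Yg]=\sum_j\mathbb E_\sigma\big[(\partial_jf)^\top\tilde D_j\,\mathbb E_jg+(\mathbb E_jf)^\top\tilde D_j\,\partial_jg\big].\tag{10}$$

We use two published facts about a real polynomial $f$ of degree at most $m$ on $\{\pm1\}^n$ with the uniform measure:

- If $|f|\le1$, then $\sum_j\|\partial_jf\|_1\le m^2$ [8].
- Hypercontractivity gives $\|f\|_6\le5^{m/2}\|f\|_2$ and $\|f\|_2\le e^m\|f\|_1$ [9, Theorems 9.21 and 9.22].

**Lemma 3.** *Let $h_i=\operatorname{tr}(\tilde W_iY^{2r})$, $\mu_i=\|\mathbb E_iz\|_{\tilde W_i}^2$ and $\delta=(8r/k)^r$. Then*
$$\sum_i\mathbb E[h_i\mu_i]\le C^rR^4\delta^{1/13}\,\Psi.$$

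*Proof.* Fix the matrices $X_i^\pm$ until the last step.

*Step 1: each $h_i$ has small mean.* A vector polynomial $f$ of degree at most $r$ satisfies
$$\sum_j\mathbb E_\sigma\|\partial_jf\|_{\tilde W_j}^2\le\frac{2r}k\,\mathbb E_\sigma\|f\|^2,\qquad \sum_j\mathbb E_\sigma\|\mathbb E_jf\|_{\tilde W_j}^2\le\mathbb E_\sigma\|f\|^2.$$
By (9) and (10), any two such polynomials satisfy $|\mathbb E_\sigma f^\top Yg|\le\sqrt{8r/k}\,\|f\|_2\|g\|_2$. Apply this with $f=Y^sx$ and $g=Y^{s-1}x$ for $s=1,\dots,r$. We obtain $\mathbb E_\sigma\|Y^rx\|^2\le\delta\|x\|^2$ for every fixed $x$. Hence $\mathbb E_\sigma h_i\le\delta$.

*Step 2: few signs matter to each $h_i$, and each sign matters to few $h_i$.* The function $h_i$ takes values in $[0,1]$ and has degree at most $2r$. Thus $\sum_j\|\partial_jh_i\|_1\le4r^2$. For the sum over the other index, $\sum_i\tilde W_i\preceq I$ and telescoping in trace norm give
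$$\sum_i|\partial_jh_i|\le\tfrac12\operatorname{tr}\big|Y^{2r}-(Y^j)^{2r}\big|\le2r\operatorname{tr}|\tilde D_j|\le2r.$$
Set $a_{ij}=\|\partial_jh_i\|_2$ for $j\ne i$, and $a_{ii}=1$. By hypercontractivity, all row and column sums of $(a_{ij})$ are at most $\Gamma=1+4r^2e^{2r}$.

For integers $\ell\ge0$, let $U_{i,\ell}=\{j:a_{ij}\ge2^{-\ell}\}$. This set contains $i$ and has at most $\Gamma2^\ell$ elements. For fixed $\ell$, each $j$ lies in at most $\Gamma2^\ell$ of these sets. Let $h_{i,\ell}$ be the conditional expectation of $h_i$ given the signs in $U_{i,\ell}$. By Efron–Stein,
$$\|h_i-h_{i,\ell}\|_2^2\le\sum_{j\notin U_{i,\ell}}a_{ij}^2\le\Gamma2^{-\ell}.\tag{11}$$

*Step 3: resampling.* Put $\psi_j=\|w\|_{W_j}^2+\|\bar w\|_{W_j}^2$ and $\Omega=\sum_j\mathbb E_\sigma\psi_j$. Suppose that $\sigma$ and $\sigma'$ agree outside a set $U$, and use primes for quantities evaluated at $\sigma'$. Then $w'-w=-Q'(X'-X)w$ and $\pm(X'-X)\preceq\sum_{j\in U}W_j$. Therefore
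$$\|w'-w\|^2\le2R|U|\sum_{j\in U}\|w\|_{W_j}^2.$$
Now $\mu_i=\|\mathbb E_iw-\bar w\|_{W_i}^2$ and $\|W_i\|\le2R$. If $i\in U$, the last display applies to both values of $\sigma_i'$, and so
$$\mu_i(\sigma')\le CR^2|U|\sum_{j\in U}\psi_j(\sigma).$$

Let $f_i\ge0$ depend only on the signs in $U_{i,\ell}$. Draw $\sigma'$ uniformly, and obtain $\sigma$ by resampling those signs. Then $f_i(\sigma')$ is independent of $\sigma$. Multiply the last inequality by $f_i(\sigma')$, take expectations, and sum over $i$. The two counting bounds of Step 2 give
$$\sum_i\mathbb E_\sigma[f_i\mu_i]\le CR^2\Gamma^24^\ell\,\Omega\,\max_i\mathbb E_\sigma f_i.\tag{12}$$

*Step 4: summing over scales.* The increment $\Delta_{i,\ell}=h_{i,\ell+1}-h_{i,\ell}$ has degree at most $2r$ and depends only on the signs in $U_{i,\ell+1}$. By (11) and hypercontractivity, $\mathbb E_\sigma\Delta_{i,\ell}^6\le C^r8^{-\ell}$.

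Use $|\Delta|\le t+\Delta^6/t^5$ with $t=2^{-\ell/6}$. Bound the first part by $\sum_i\mathbb E_\sigma\mu_i\le2\Omega$ and the second by (12). This gives
$$\sum_i\mathbb E_\sigma\big[|\Delta_{i,\ell}|\mu_i\big]\le C^rR^2\,2^{-\ell/6}\,\Omega.$$
For any $\ell_0\ge0$ we have $h_i=h_{i,\ell_0}+\sum_{\ell\ge\ell_0}\Delta_{i,\ell}$, with finitely many nonzero terms. Applying (12) and Step 1 to $h_{i,\ell_0}$ yields
$$\sum_i\mathbb E_\sigma[h_i\mu_i]\le C^rR^2\big(4^{\ell_0}\delta+2^{-\ell_0/6}\big)\Omega.$$
Choose $\ell_0$ with $\delta^{-6/13}\le2^{\ell_0}<2\delta^{-6/13}$. The bracket is then at most $5\delta^{1/13}$. Finally, average over the matrices $X_i^\pm$. By (5) and (7), $\mathbb E\Omega\le CR^2\Psi$. ∎

### A.4 Completing the Proof

Let $\mathcal T=\mathbb E\|z\|^2$ and $\mathcal E=\mathbb E[z^\top(I+Y)z]$, both of which are finite. Note that $I+Y=M^{-1/2}(2X+kRI)M^{-1/2}$. By (5) and (6),
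$$\mathbb E\|w-\bar w\|_{I+\Lambda}^2\le\mathcal T,\qquad \mathcal E\le CkR\,\Psi.\tag{13}$$
Put $m_j=\mathbb E_jz$ and $v=\sum_j\sigma_j\tilde D_jm_j$. By (10), (9) and Jensen's inequality,
$$\mathcal T=\mathcal E-2\mathbb E[z^\top v],\qquad \mathbb E\|v\|^2\le\sum_j\mathbb E\mu_j\le\mathcal T.\tag{14}$$

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ supported in $[-2,-1/2]$ with $\varphi(-1)=1$, and let $Z=\varphi(Y)$. Flipping $\sigma_j$ preserves $m_j$ and the law of the signs. Hence $\mathbb E[z^\top v]=T_1+T_2+T_3$, where
$$T_1=\mathbb E[z^\top(I-Z)v],\qquad T_2=\tfrac12\sum_j\mathbb E\big[\sigma_jz^\top(Z-Z^j)\tilde D_jm_j\big],$$
$$T_3=\tfrac12\sum_j\mathbb E\big[\sigma_j(z-z^j)^\top Z^j\tilde D_jm_j\big].$$

*The term $T_1$.* On $[-1,1]$ we have $(1-\varphi(y))^2\le C(1+y)$. With (14), this gives $|T_1|\le C\sqrt{\mathcal E\mathcal T}$.

*The term $T_2$.* Write $\varphi(y)=\int\hat\varphi(t)e^{\mathrm ity}dt$, where $\int|t\hat\varphi(t)|\,dt\le C$. Since $Y-Y^j=2\sigma_j\tilde D_j$, Duhamel's formula gives
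$$\tfrac12\sum_j\sigma_j(Z-Z^j)\tilde D_jm_j=\mathrm i\int\hat\varphi(t)\int_0^te^{\mathrm isY}\sum_j\tilde D_je^{\mathrm i(t-s)Y^j}\tilde D_jm_j\,ds\,dt.$$
The exponentials are unitary and $\|\tilde W_j\|\le2/k$. By (9), the inner sum has squared norm at most $(2/k)^2\sum_j\mu_j$. Therefore $|T_2|\le C\mathcal T/k$.

*The term $T_3$.* We have $M\preceq kR(I+W)$, and $w_{-j}$ does not depend on $\sigma_j$. So (8) gives
$$\sum_j\mathbb E\|z-z^j\|^2\le CkR^6\Psi.$$
Next, $\varphi(y)\le|2y|^r$ and (9) give $\|Z\tilde D_jm_j\|^2\le4^rh_j\mu_j$. Replacing $Z$ by $Z^j$ does not change the expectation of the left side. By Cauchy–Schwarz and Lemma 3,
$$|T_3|\le\sqrt k\,\Psi\,\big(C^rR^{10}(8r/k)^{r/13}\big)^{1/2}.$$

Now choose $r=\lceil\log(2+R)\rceil$, so that $R^{10}\le e^{10r}$. None of the constants above depends on $k$. We may therefore take $k=C_0r$, with $C_0$ an absolute constant large enough that $|T_2|\le\mathcal T/8$ and $|T_3|\le\sqrt k\,\Psi$. Then (14) gives
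$$\mathcal T\le\mathcal E+C\sqrt{\mathcal E\mathcal T}+\tfrac14\mathcal T+2\sqrt k\,\Psi.$$
It follows that $\mathcal T\le C(\mathcal E+\sqrt k\,\Psi)$. By (13),
$$\mathbb E\|w-\bar w\|_{I+\Lambda}^2\le CR\log(2+R)\,\Psi.$$
Since $u$ was arbitrary, this proves (3). ∎

## Appendix B: Upper Bounds in Theorems 1 and 3

Apply Theorem 2(a) to $X_i=S(\zeta^i,\bar\theta)/(B\epsilon)$ for $i=1,\dots,B$. Then $\operatorname{tr}X_i\le R$, $Q=\epsilon P$ and $\Lambda=F/\epsilon$.

**Theorem 1.** The ratio $\kappa$ in (2) is unchanged when $P$ is replaced by $Q$. Lemma 1 and (3) give
$$\mathbb E\big[(Q-\bar Q)\bar Q^{-1}(Q-\bar Q)\big]\preceq CR\log(2+R)\,\bar Q.$$
The left side equals $\mathbb E[Q\bar Q^{-1}Q]-\bar Q$. It is also at most $BR\,\bar Q$, because $\bar Q^{-1}\preceq(1+BR)I$ and $Q^2\preceq Q$. Taking traces against $\Sigma$ gives
$$\kappa\le\min\{BR,\ CR\log(2+R)\}.$$
By (2), $J_1/J_K=K(1+\kappa)/(K+\kappa)$. This expression is continuous and nondecreasing in $\kappa$, and it lies between $\frac12\min\{K,1+\kappa\}$ and $\min\{K,1+\kappa\}$. Together with Section 4.1, this proves the theorem. ∎

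**Theorem 3(a).** By (3) and the inequality $\bar Q-\bar Q^2\preceq\bar Q\Lambda\bar Q$ of Lemma 1,
$$\Sigma_2\preceq a_+\mathbb E\big[(P-\bar P)F(P-\bar P)\big]\preceq Ca_+R\log(2+R)\,\bar PF\bar P\preceq C\frac{a_+}{a_-}R\log(2+R)\,\Sigma_1.$$
The solution of (1) is linear and monotone in its right side, as shown in Section 4.2, so the claim follows. ∎
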